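\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\HS}{\mathrm{HS}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{algorithm}{Algorithm}

\begin{document}

\title{Wave-number-explicit convergence analysis of a multigrid algorithm for the acoustic single layer equation on polygons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We analyze the V-cycle of Bramble, Leyk and Pasciak for the acoustic single layer equation on a polygon, with wave number $\kappa\ge1$ and piecewise constants on quasi-uniform meshes that are uniform on each edge. Suppose the coarsest mesh size satisfies $h_1\le c\kappa^{-3/2}$ and $\kappa$ avoids a mesh-independent set of density zero. Then $m$ cycles multiply the energy error by at most $2\kappa\delta^m$, where $\delta<1$ depends neither on $\kappa$ nor on the number of levels. For convex polygons we cover every non-resonant $\kappa$, with explicit dependence on the distance to resonance. The exponent $3/2$ is optimal for such estimates on every polygon: with a smaller exponent, no power of $\kappa$ bounds the norm of one cycle uniformly in the number of levels.
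\end{abstract}

\section{Introduction}

Time-harmonic scattering by a sound-soft obstacle can be reduced to a first kind integral equation for the single layer operator. Its Galerkin matrices are dense and ill-conditioned. Since the operator has order minus one, the usual multigrid smoothers do not damp oscillatory errors. Bramble, Leyk and Pasciak \cite{BLP} overcame this for positive definite problems by smoothing in a discrete $H^{-1}$ inner product.

Gemmrich, Gopalakrishnan and Nigam \cite[Theorem 3]{GGN} treated the acoustic equation on a polygon. They proved that, for fixed non-resonant $\kappa$, the error reduction operator $\E$ of this V-cycle is a contraction, uniformly in the number of levels $J$, once the coarsest mesh size $h_1$ is below an unspecified threshold. They name wave-number-explicit bounds as a direction for further work. In discussing their experiments, they expect a condition of the form $\kappa h_1\approx\mathrm{const}$.

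Wave-number-explicit theory has since been developed for neighboring problems. Galerkin methods for second kind equations on smooth boundaries are analyzed in \cite{GRS}. Polynomial bounds for most frequencies are known for the resolvent \cite{LSW} and for the inverse of the single layer operator \cite{CS}. For finite elements, two-level Schwarz methods are analyzed in \cite{GS}, and in \cite{GST} with preasymptotic coarse spaces and $O(\log\kappa)$ iterations. We know of no earlier wave-number-explicit analysis of the V-cycle of \cite{GGN}.

Our aim is to determine the coarse mesh size that this algorithm needs, without changing the algorithm. Let $\kappa\ge1$, and let the meshes be quasi-uniform and uniform on each edge. With $c>0$ and $\delta<1$ independent of $\kappa$, $h_1$ and $J$, we prove the following in the energy norm $\|\cdot\|_\Lambda$.
\begin{itemize}
\item On any polygon, trapping or not, $\kappa^{3/2}h_1\le c$ implies $\|\E^m\|_\Lambda\le2\kappa\delta^m$ for $\kappa$ outside a set whose part in $[1,R]$ has measure $O(R^{1/2})$. Every cycle after the first then reduces the dual norm of the residual by the factor $\delta$.
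\item On a convex polygon the same holds for every non-resonant $\kappa$ if $\kappa^{3/2}h_1\le c\,d(\kappa)^{1/2}$, with $2\kappa$ replaced by $2\kappa d(\kappa)^{-1/2}$. Here $d$ is the distance to resonance defined in \eqref{eq:d}.
\item On any polygon, $\kappa^2h_1\le c$ implies $\|\E\|_\Lambda\le\delta$ for $\kappa$ outside a set of density zero.
\item If $p<3/2$, then on no polygon does $\kappa^ph_1\le c$ imply a bound $\|\E\|_\Lambda\le C\kappa^N$ uniform in $J$. In particular, a fixed number of coarse elements per wavelength does not.
\end{itemize}
The last statement concerns the norm of $\E$. We prove no lower bound for its spectral radius.

As in \cite{BKP,GGN}, we compare with the definite problem. Those papers need the two coarse grid projections to be close. We work modulo the coarse space, and need closeness only of the two inverse operators, tested on both sides with data of mean zero on each coarse element.

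We now state the equation. Let $\Gamma$ be a simple closed polygon of diameter less than one, with interior $\Omega$ and exterior $\Omega^{ext}$. We write $\|\cdot\|_\nu$ for the norm of $H^\nu(\Gamma)$, $\ip{\cdot,\cdot}$ for the $L^2(\Gamma)$ pairing, and a prime for the arc length derivative. For a function on a planar region, $\|\cdot\|$ is the $L^2$ norm. We solve $V\sigma=f\in H^{1/2}(\Gamma)$, where $V$ and its counterpart for the Laplacian are
\[
V\sigma(x)=\frac i4\int_\Gamma H_0^{(1)}(\kappa|x-y|)\sigma(y)\,ds_y,\qquad
\Lambda\sigma(x)=-\frac1{2\pi}\int_\Gamma\log|x-y|\,\sigma(y)\,ds_y .
\]
The map $\Lambda:H^{\nu-1}(\Gamma)\to H^\nu(\Gamma)$ is an isomorphism for $0\le\nu\le1$, and $\Lambda(\sigma,\mu)=\ip{\Lambda\sigma,\mu}$ is an inner product whose norm $\|\cdot\|_\Lambda$ is equivalent to $\|\cdot\|_{-1/2}$ \cite{Co,Ve}. The operator $V:H^{-1/2}(\Gamma)\to H^{1/2}(\Gamma)$ depends analytically on the wave number. For real $\kappa\ge1$ it is invertible exactly when
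\begin{equation}\label{eq:d}
d(\kappa):=\min\{1,\dist(\kappa^2,\Sigma)\}>0,
\end{equation}
where $\Sigma$ is the Dirichlet spectrum of $-\Delta$ in $\Omega$. Such $\kappa$ are called non-resonant.

Section~\ref{sec:alg} recalls the algorithm. Section~\ref{sec:conv} leads up to the convergence result, Theorem~\ref{thm:main}. Section~\ref{sec:sharp} proves the lower bound, Theorem~\ref{thm:sharp}.

\section{A multigrid algorithm}\label{sec:alg}

Divide each edge of $\Gamma$ into equal elements, with lengths between $c_0h_1$ and $h_1$. Repeated bisection gives meshes of size $h_k=2^{1-k}h_1$ and spaces $\M_1\subset\dots\subset\M_J$ of piecewise constants. Let $\Pi_k$ be the $L^2$ projection onto $\M_k$. Unless stated otherwise, constants depend only on $\Gamma$, $c_0$ and the constant $C_0$ below, and $\sim$ means equivalence up to such constants. For $\nu=\frac12,1$ we have the standard estimates
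\begin{equation}\label{eq:std}
\|(I-\Pi_k)g\|_0\le Ch_k^\nu\|g\|_\nu,\qquad
\|\mu\|_0\le Ch_k^{-\nu}\|\mu\|_{-\nu}\quad(\mu\in\M_k).
\end{equation}
The first also holds on each edge separately.

\subsection{Discrete inner products}

On level $k$, let $l_i$ be the length of the element $[x_i,x_{i+1}]$, let $\mu_i$ be the value of $\mu\in\M_k$ there, and let $\psi_i$ be the hat function at $x_i$. Indices are cyclic. Define $A_k:\M_k\to\M_k$ by
\[
(A_k\mu)_i=\mu_i-\frac{\mu_{i+1}-\mu_i}{l_i^2}+\frac{\mu_i-\mu_{i-1}}{l_il_{i-1}} .
\]
By \cite[Lemma 1]{GGN}, whose proof uses only the quasi-uniformity of a single mesh, $[\sigma,\mu]_k=\ip{A_k^{-1}\sigma,\mu}$ is an inner product on $\M_k$ with
\begin{equation}\label{eq:equiv}
[\mu,\mu]_k\sim\|\mu\|_{-1}^2 .
\end{equation}
For $\theta\in H^1(\Gamma)$ we have $\ip{\theta',\psi_i}=(\Pi_k\theta)_i-(\Pi_k\theta)_{i-1}$. Hence
\begin{equation}\label{eq:Ik}
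A_k\Pi_k\theta=\Pi_k\theta-(I_k\theta')',\qquad I_k\varphi:=\sum_il_{i-1}^{-1}\ip{\varphi,\psi_i}\psi_i .
\end{equation}

\subsection{Smoothers}

For $k\ge2$ let $\lambda_k=\sup_{\mu\in\M_k}\Lambda(\mu,\mu)/[\mu,\mu]_k$, and choose $\lambda_k\le\tilde\lambda_k\le C_0\lambda_k$. Then $\tilde\lambda_k\sim h_k^{-1}$. Indeed, the upper bound follows from \eqref{eq:std} and \eqref{eq:equiv}. For the lower bound take $0\ne\mu\in\M_k$ with $\Pi_{k-1}\mu=0$, so that $\|\mu\|_{-1}\le Ch_k\|\mu\|_0\le Ch_k^{1/2}\|\mu\|_\Lambda$. The smoother is
\[
B_k=\tilde\lambda_k^{-1}A_k\Pi_k .
\]

\begin{algorithm}\label{alg}
Let $Mg_1(\sigma,f)$ be the solution $\mu\in\M_1$ of $\Pi_1V\mu=\Pi_1f$. For $k>1$ and $\sigma\in\M_k$ set
\[
\hat\sigma=\sigma+B_k(f-V\sigma),\qquad Mg_k(\sigma,f)=\hat\sigma+Mg_{k-1}(0,f-V\hat\sigma).
\]
\end{algorithm}

This is Algorithm 1 of \cite{GGN}, with residuals written as functionals. Let $P_1$ be the Galerkin projection onto $\M_1$ for $V$. The error reduction operator of the iteration $\sigma\mapsto Mg_J(\sigma,f)$ on $\M_J$ is
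\[
\E=(I-P_1)S,\qquad S=(I-T_2)\cdots(I-T_J),\qquad T_k=B_kV .
\]
We measure the residual of an error $e\in\M_J$ by
\[
|e|_J=\sup_{\mu\in\M_J}|\ip{Ve,\mu}|/\|\mu\|_\Lambda .
\]

\section{Convergence Analysis}\label{sec:conv}

From now on we write
\[
s=\kappa^{3/2}h_1,\qquad D=V-\Lambda,\qquad G=V^{-1}-\Lambda^{-1}.
\]

\subsection{Preliminary Steps}

Let $\tilde P_k$ be the $\Lambda$-orthogonal projection onto $\M_k$. Put $Q=I-\tilde P_1$, $\tilde T_k=B_k\Lambda$ and $\tilde S=(I-\tilde T_2)\cdots(I-\tilde T_J)$. For $\mu\in\M_k$ we have $\tilde\lambda_k[\tilde T_k\sigma,\mu]_k=\Lambda(\sigma,\mu)$. So $\tilde T_k$ is $\Lambda$-self-adjoint on $H^{-1/2}(\Gamma)$, and
\[
\|\tilde T_k\sigma\|_\Lambda^2\le\tilde\lambda_k[\tilde T_k\sigma,\tilde T_k\sigma]_k=\Lambda(\sigma,\tilde T_k\sigma)
\]
shows that $0\le\tilde T_k\le I$.

The first theorem is essentially that of \cite{BLP}. Since we need uniformity in $h_1$, we include the classical argument \cite{BH,Mc}.

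\begin{theorem}\label{thm:def}
There is $\tilde\delta<1$, independent of $h_1$ and $J$, such that $\|Q\tilde Sv\|_\Lambda\le\tilde\delta\|v\|_\Lambda$ for all $v\in\M_J$.
\end{theorem}

\begin{proof}
Let $v\in\M_k$, $w=(I-\tilde T_k)v$ and $u=(I-\tilde P_{k-1})w$. Since $\Pi_{k-1}\Lambda u=0$, we have $\|u\|_{-1}\le C\|\Lambda u\|_0\le Ch_k^{1/2}\|u\|_\Lambda$. Thus
\[
\|u\|_\Lambda^2=\tilde\lambda_k[\tilde T_kw,u]_k\le C\Lambda(w,\tilde T_kw)^{1/2}\|u\|_\Lambda .
\]
As $t(1-t)^2\le1-(1-t)^2$ on $[0,1]$, this gives $\|u\|_\Lambda^2\le C_1(\|v\|_\Lambda^2-\|w\|_\Lambda^2)$.

Put $\tilde\delta^2=C_1/(1+C_1)$, and let $\tilde E_k$ be the operator $Q\tilde S$ for $k$ levels. Then $\tilde E_1=0$ on $\M_1$, and $\tilde E_kv=u+\tilde E_{k-1}\tilde P_{k-1}w$ is an orthogonal sum. By induction,
\[
\|\tilde E_kv\|_\Lambda^2\le(1-\tilde\delta^2)\|u\|_\Lambda^2+\tilde\delta^2\|w\|_\Lambda^2\le\tilde\delta^2\|v\|_\Lambda^2 .\qedhere
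\]
\end{proof}

Next we compare the two smoothing steps. Let $Z_k=T_k-\tilde T_k=B_kD$, acting on $H^{-1/2}(\Gamma)$.

\begin{lemma}\label{lem:Z}
The map $D:H^{-1}(\Gamma)\to H^1(\Gamma)$ is bounded. If $s\le1$, then $\|Z_k\|_\Lambda\le C(\kappa^{3/2}h_k)^{3/4}$ for $k\ge2$.
\end{lemma}

\begin{proof}
The kernel of $D$ is $g_0(\kappa(x-y))-\frac1{2\pi}\log\kappa$, where $g_0(z)=\frac i4H_0^{(1)}(|z|)+\frac1{2\pi}\log|z|$. The expansions of the Hankel function at $0$ and $\infty$ show that $g_0$ is $C^1$ with bounded gradient, and that
\begin{equation}\label{eq:kernel}
|\nabla g_0(z)|+|\nabla^2g_0(z)|\le C_a|z|^{-a}\qquad(0<a\le\tfrac12).
\end{equation}
In particular $\|D\sigma\|_\infty\le C\kappa\|\sigma\|_{-1}$. With the unit tangent $\mathbf t$,
\[
(D\sigma)'=\mathbf t\cdot F,\qquad F(x)=\kappa\int_\Gamma(\nabla g_0)(\kappa(x-y))\sigma(y)\,ds_y .
\]
Schur's test and \eqref{eq:kernel} with $a=\frac12$ give $\|F\|_1\le C\kappa^{3/2}\|\sigma\|_0$. The transposed kernel has the same form, so $\|F\|_0\le C\kappa^{3/2}\|\sigma\|_{-1}$. This proves the first claim.

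By \eqref{eq:kernel} with $a=\frac38$, the kernel of $F$, as a function of $y$, has norm $O(\kappa^{5/8})$ in $L^2(\Gamma)$ and $O(\kappa^{13/8})$ in $H^1(\Gamma)$, uniformly in $x$. Interpolating both pairs of bounds gives
\begin{equation}\label{eq:F}
\|F\|_{1/2}\le C\kappa^{3/2}\|\sigma\|_\Lambda,\qquad\|F\|_\infty\le C\kappa^{9/8}\|\sigma\|_\Lambda .
\end{equation}

The Cl\'ement operator $\mathcal C_k\varphi=\sum_i\ip{\varphi,\psi_i}\ip{1,\psi_i}^{-1}\psi_i$ is uniformly bounded in $L^2$ and $H^1$, hence in $H^{1/2}$. Its nodal values agree with those of $I_k\varphi$ except at the vertices of $\Gamma$. The function $\mathbf t_k=\mathcal C_k\mathbf t$ satisfies $|\mathbf t_k|\le1$ and equals $\mathbf t$ on elements not touching a vertex. Hence $\|\mathbf t_k\|_1\le Ch_k^{-1/2}$ and $\|\mathbf t_k\|_{1/2}\le Ch_k^{-1/4}$.

It follows that $I_k(\mathbf t\cdot F)-\mathcal C_k(\mathbf t_k\cdot F)$ is a combination of boundedly many hat functions, with coefficients $O(\|F\|_\infty)$. Since $\|\psi_i\|_{1/2}\le C$, the product estimate in $H^{1/2}\cap L^\infty$ yields
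\[
\|I_k(\mathbf t\cdot F)\|_{1/2}\le C\big(\|F\|_{1/2}+h_k^{-1/4}\|F\|_\infty\big).
\]
By \eqref{eq:Ik} and \eqref{eq:F}, $\|Z_k\|_\Lambda\le C(h_k\kappa^{3/2}+h_k^{3/4}\kappa^{9/8})$.
\end{proof}

The coarse grid correction enters through the two numbers
\[
\eta=\|QG\Lambda Q\|_\Lambda,\qquad\zeta=\|G\Lambda Q\|_\Lambda .
\]
The range of $\Lambda Q$ is $Y=\{g\in H^{1/2}(\Gamma):\Pi_1g=0\}$. Therefore, with suprema over $\|f\|_{1/2}=\|g\|_{1/2}=1$,
\begin{equation}\label{eq:eta}
\eta\sim\sup_{f,g\in Y}|\ip{Gg,f}|,\qquad\zeta\sim\sup_{g\in Y,\ f\in H^{1/2}}|\ip{Gg,f}| .
\end{equation}
By \eqref{eq:std},
\begin{equation}\label{eq:Y}
\|g\|_0\le Ch_1^{1/2}\|g\|_{1/2}\qquad(g\in Y).
\end{equation}
The next lemma shows that $\zeta$ may be large without affecting the rate.

\begin{lemma}\label{lem:pert}
Let $\kappa$ be non-resonant, $s\le1$ and $\eta\le\frac14$. Then $P_1$ exists. With $\delta_*=\tilde\delta+C(s^{3/4}+\eta)$, for all $m\ge1$ and $\sigma\in\M_J$,
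\[
\|\E^m\|_\Lambda\le(1+2\zeta)\delta_*^m,\qquad|\E^{m+1}\sigma|_J\le\delta_*|\E^m\sigma|_J .
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:Z}, $\sum_k\|Z_k\|_\Lambda\le Cs^{3/4}$. Since $\|I-T_k\|_\Lambda\le1+\|Z_k\|_\Lambda$, all partial products of $S$ are uniformly bounded, and telescoping gives $\|S-\tilde S\|_\Lambda\le Cs^{3/4}$. Moreover $Q\E=QS$, so by Theorem~\ref{thm:def}
\begin{equation}\label{eq:first}
\|Q\E\sigma\|_\Lambda\le(\tilde\delta+Cs^{3/4})\|\sigma\|_\Lambda
\end{equation}
as soon as $P_1$ exists.

Let $e\in\M_J$ satisfy $\Pi_1Ve=0$. Put $v=\Lambda^{-1}Ve$ and $y=e-v$. Then $Qv=v$ and $y=G\Lambda v$. From $Qe=v+Qy$ and $e=Qe+\tilde P_1y$ we obtain
\begin{equation}\label{eq:e}
\|v\|_\Lambda\le2\|Qe\|_\Lambda,\quad\|Qy\|_\Lambda\le2\eta\|Qe\|_\Lambda,\quad\|e\|_\Lambda\le(1+2\zeta)\|Qe\|_\Lambda .
\end{equation}
If $e\in\M_1$, this forces $e=0$. So the coarse matrix is invertible.

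Although $y$ may be large, smoothing hardly changes it. Indeed $Vy=-Dv$, so $T_ky=-Z_kv$ and
\[
Sy-y=\sum_{k=2}^J(I-T_2)\cdots(I-T_{k-1})Z_kv,\qquad\|Sy-y\|_\Lambda\le Cs^{3/4}\|v\|_\Lambda .
\]
Now write
\[
Q\E e=Q\tilde SQe-Q\tilde SQy+Q(S-\tilde S)v+Qy+Q(Sy-y).
\]
Since $Qe\in\M_J$, Theorem~\ref{thm:def} and \eqref{eq:e} give
\begin{equation}\label{eq:later}
\|Q\E e\|_\Lambda\le(\tilde\delta+Cs^{3/4}+4\eta)\|Qe\|_\Lambda .
\end{equation}
Every $e=\E^m\sigma$ with $m\ge1$ satisfies $\Pi_1Ve=0$. So \eqref{eq:first}--\eqref{eq:later} prove the first estimate.

Finally, $|e|_J=\|\tilde P_Jv\|_\Lambda=\|Qe-\tilde P_JQy\|_\Lambda$ lies between $(1-2\eta)\|Qe\|_\Lambda$ and $(1+2\eta)\|Qe\|_\Lambda$. The second estimate thus follows from \eqref{eq:later}.
\end{proof}

\subsection{The inverse of the single layer operator}

To bound $\eta$ and $\zeta$ we lift boundary data with an imaginary wave number and use Rellich's identity, a combination that appears in \cite{Sp}.

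Let $L$ be the nonnegative Dirichlet Laplacian of $\R^2\setminus\Gamma$, acting in $L^2(\R^2)$. For $z\notin[0,\infty)$ let $U(z)g\in H^1(\R^2)$ be the solution of $\Delta u+zu=0$ off $\Gamma$ with trace $g$. On each side of $\Gamma$, $\partial_n$ denotes the normal derivative pointing out of that side. Let $N^-(z)g$ and $N^+(z)g$ be these derivatives of $U(z)g$ from $\Omega$ and $\Omega^{ext}$. By the jump relation, $N(z)=N^-(z)+N^+(z)$ is the inverse of the single layer operator with wave number $\sqrt z$, $\operatorname{Im}\sqrt z>0$. For non-resonant $\kappa$ we likewise have $V^{-1}=N^-(\kappa^2)+N^+(\kappa^2)$, using the outgoing exterior solution. Also $N(z)\to V^{-1}$ as $z\to\kappa^2$ from the upper half-plane.

Fix $K\ge1$ and write $U=U(-K^2)$. The difference $U(z)g-Ug$ vanishes on $\Gamma$, and $L-z$ maps it to $(z+K^2)Ug$. This and Green's formula give
\begin{gather}
U(z)=U+(z+K^2)(L-z)^{-1}U,\qquad N(z)-N(-K^2)=-(z+K^2)U^*U(z),\label{eq:N}\\
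U^*f=-\sum_{\text{both sides}}\partial_n(L+K^2)^{-1}f .\label{eq:Ustar}
\end{gather}
These identities also hold for each side separately, and in $\Omega$ they hold for all $z\notin\Sigma$.

Fix an open disc $\mathbb B\supset\overline\Omega$, and let $O$ be $\Omega$ or $\Omega^{ext}\cap\mathbb B$. Suppose $w\in H^1(O)$ vanishes on $\Gamma$, $\Delta w\in L^2(O)$ and $\xi\ge0$. Then, with norms over $O$,
\begin{equation}\label{eq:rellich}
\|\partial_nw\|_0^2\le C\big(\|\nabla w\|^2+\xi^2\|w\|^2+\|\Delta w+\xi^2w\|\,\|\nabla w\|\big).
\end{equation}
This is Rellich's inequality. It follows on testing $\Delta w+\xi^2w$ with $\mathbf m\cdot\nabla\bar w$, where $\mathbf m$ is a smooth field supported in $\mathbb B$ with $\mathbf m\cdot n\ge c>0$ on $\Gamma$. The integration by parts is justified because $w$ has Sobolev regularity above $3/2$ near $\Gamma$ \cite{Gr}.

\begin{lemma}\label{lem:U}
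For $K\ge1$ and $g\in H^{1/2}(\Gamma)$,
\[
\|U(-K^2)g\|\le CK^{-1/2}\|g\|_0,\qquad\|(N(-K^2)-\Lambda^{-1})g\|_0\le CK\|g\|_0 .
\]
For each non-resonant $\kappa$, the operator $G$ is bounded in $L^2(\Gamma)$.
\end{lemma}

\begin{proof}
The function $w=(L+K^2)^{-1}f$ has $\|\Delta w\|\le\|f\|$ and $\|\nabla w\|\le\|f\|/K$. So \eqref{eq:Ustar} and \eqref{eq:rellich} with $\xi=0$ give $\|U^*f\|_0^2\le CK^{-1}\|f\|^2$. This is the first bound.

The last claim follows from Lemma~\ref{lem:Z} and the identity
\[
G=-\Lambda^{-1}(D-DV^{-1}D)\Lambda^{-1}.
\]
The kernel for wave number $i$ has the same local behavior, so $N(-1)-\Lambda^{-1}$ is also bounded in $L^2(\Gamma)$. For $1\le t\le t'\le2t$, the first bound and \eqref{eq:N} show that $N(-t')-N(-t)$ has norm at most $Ct^{1/2}$ in $L^2(\Gamma)$. Summing dyadically from $1$ to $K^2$ gives the second bound.
\end{proof}

\subsection{Convex polygons}

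Here we expand in interior eigenfunctions. The $L^2$ bound in \eqref{eq:cluster} below is the boundary quasi-orthogonality of Barnett and Hassell \cite{BaH}. We gain an additional half derivative with a multiplier of Morawetz type.

\begin{lemma}\label{lem:convex}
If $\Omega$ is convex and $\kappa\ge1$ is non-resonant, then
\[
\eta\le C\big(s+s^2/d(\kappa)\big),\qquad\zeta\le C\kappa\big(s^{1/2}+s/d(\kappa)\big).
\]
\end{lemma}

\begin{proof}
Take $K=\kappa$. We begin with the exterior. For a star-shaped obstacle, an outgoing $w$ that vanishes on $\Gamma$ and has $\Delta w+\kappa^2w$ supported in $\mathbb B$ satisfies
\[
\|\nabla w\|+\kappa\|w\|\le C\|\Delta w+\kappa^2w\|,
\]
with norms over $\Omega^{ext}\cap\mathbb B$ \cite{CM}. Apply this to $w=u-\chi Ug$, where $u$ is the outgoing solution with trace $g$, and $\chi\in C_c^\infty(\mathbb B)$ equals one near $\overline\Omega$. Caccioppoli's inequality gives $\|\nabla\chi\cdot\nabla Ug\|\le C\|Ug\|$, so $\|\Delta w+\kappa^2w\|\le C\kappa^2\|Ug\|$. By \eqref{eq:rellich} and Lemma~\ref{lem:U},
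\[
\|(N^+(\kappa^2)-N^+(-\kappa^2))g\|_0=\|\partial_nw\|_0\le C\kappa^{3/2}\|g\|_0 .
\]

Let $\phi_j$ be real orthonormal Dirichlet eigenfunctions of $\Omega$, with eigenvalues $\kappa_j^2$. By \eqref{eq:Ustar}, $U^*\phi_j=-\partial_n\phi_j/(\kappa_j^2+\kappa^2)$. Expand the resolvent in the interior version of \eqref{eq:N}. By Lemma~\ref{lem:U}, the term $2\kappa^2U^*U$ and the part with $\kappa_j>2\kappa$ have norm $O(\kappa)$ in $L^2(\Gamma)$. So does $N(-\kappa^2)-\Lambda^{-1}$. Altogether,
\begin{equation}\label{eq:sum}
|\ip{Gg,f}|\le C\kappa^{3/2}\|g\|_0\|f\|_0+4\sum_{\kappa_j\le2\kappa}\frac{|\ip{g,\partial_n\phi_j}|\,|\ip{f,\partial_n\phi_j}|}{|\kappa_j^2-\kappa^2|}.
\end{equation}

Fix an integer $0\le\ell\le2\kappa$. Let $w$ be a combination of the $\phi_j$ with $\ell\le\kappa_j<\ell+1$, normalized by $\|w\|=1$. We claim that, for every edge $\Gamma_0$,
\begin{equation}\label{eq:cluster}
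\|\partial_nw\|_0\le C\kappa,\qquad\|\partial_nw\|_{H^{1/2}(\Gamma_0)}\le C\kappa^{3/2}.
\end{equation}
We may assume that $w$ is real. Put $\rho=\Delta w+\ell^2w$. Then $\|\rho\|+\|\nabla w\|\le C\kappa$, and \eqref{eq:rellich} gives the first bound.

For the second, choose coordinates $(x,y)$ with $\Gamma_0\subset\{y=0\}$ and $\Omega\subset\{y>0\}$. Let $a(y)=\kappa y/(1+\kappa y)$. Integration by parts gives
\[
2\int_\Omega a'w_y^2-\frac12\int_\Omega a'''w^2=\int_\Gamma a\,n_y(\partial_nw)^2-\int_\Omega\rho\,(2aw_y+a'w)\le C\kappa^2,
\]
where we used $0\le a\le1$ and $0\le a'\le\kappa$. Hardy's inequality states that $\int_1^\infty t^{-4}v^2\,dt\le\frac49\int_1^\infty t^{-2}(v')^2\,dt$ if $v(1)=0$. Applied to the zero extension of $w$ with $t=1+\kappa y$, it gives $\int a'''w^2\le\frac83\int a'w_y^2$. So both integrals are $O(\kappa^2)$, and
\[
\int_{\Omega\cap\{y<2/\kappa\}}(w_y^2+\kappa^2w^2)\le C\kappa .
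\]
Let $\chi_0$ be a fixed smooth function, equal to one on $[0,1]$ and zero on $[2,\infty)$. The last estimate implies $\|\Delta(\chi_0(\kappa y)w)\|\le C\kappa^{3/2}$. On a convex domain, $\|v\|_{H^2}\le C\|\Delta v\|$ for $v\in H_0^1$ \cite{Gr}. The trace theorem now completes the proof of \eqref{eq:cluster}.

For $g\in Y$, the estimates \eqref{eq:std}, \eqref{eq:Y} and \eqref{eq:cluster} give
\[
|\ip{g,\partial_nw}|=|\ip{g,(I-\Pi_1)\partial_nw}|\le Cs\|g\|_{1/2}.
\]
By duality, the sum of $|\ip{g,\partial_n\phi_j}|^2$ over $\ell\le\kappa_j<\ell+1$ is at most $Cs^2\|g\|_{1/2}^2$ for $g\in Y$, and at most $C\kappa^2\|g\|_0^2$ for arbitrary $g$.

At most three intervals $[\ell,\ell+1)$ meet $(\kappa-1,\kappa+1)$. On these the denominators in \eqref{eq:sum} are at least $d(\kappa)$. On the other $O(\kappa)$ intervals they are at least $\kappa$. Apply the Cauchy--Schwarz inequality on each interval, and use \eqref{eq:eta} and \eqref{eq:Y}.
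\end{proof}

\subsection{General polygons}

For a general polygon we use no resolvent estimate on the real axis. We rely instead on a weak-type inequality due to Naboko; see \cite[Lemma 3.1]{AENSS}. We include a proof, by the known determinant argument, of the version we need.

\begin{lemma}\label{lem:weak}
Let $W$ be a Hilbert--Schmidt operator from $L^2(\R^2)$ to a Hilbert space. Put $F(z)=W(L-z)^{-1}W^*$ and $\Phi(x)=\liminf_{n\to\infty}\|F(x+i/n)\|$, in operator norm. Then
\[
|\{x\in\R:\Phi(x)>t\}|\le10\,\|W\|_{\HS}^2/t\qquad(t>0).
\]
\end{lemma}

\begin{proof}
Put $M=\|W\|_{\HS}^2$. In the upper half-plane $F$ is analytic, $\operatorname{Im}F\ge0$, and the trace norm of $F(z)$ is at most $M/\operatorname{Im}z$. We have
\[
(I-iF/t)^*(I-iF/t)=I+2\operatorname{Im}F/t+F^*F/t^2\ge I+F^*F/t^2 .
\]
So $u=\log|\det(I-iF/t)|$ is harmonic, and
\[
\tfrac12\log(1+\|F(z)\|^2/t^2)\le u(z)\le M/(t\operatorname{Im}z).
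\]
Poisson's formula for the bounded harmonic function $u(\cdot+i/n)$ gives
\[
\int_\R\frac{y^2}{x^2+y^2}\,u(x+i/n)\,dx=\pi y\,u(iy+i/n)\le\pi M/t .
\]
Let $y\to\infty$, and then apply Fatou's lemma in $n$. This yields $\frac{\log2}2|\{\Phi>t\}|\le\pi M/t$.
\end{proof}

Let $\omega\in(\pi,2\pi)$ be the largest angle of $\Gamma$, on either side, and fix $\frac12<\gamma<\gamma_1<\pi/\omega$. Let $r(x)$ be the distance from $x$ to the set of vertices. For $K\ge2$ put $\varrho=\min\{1,Kr\}$. Let $\mathsf P$ be the spectral projection of $L$ for $[0,4K^2]$, and set $\Theta=U^*\mathsf P$.

\begin{lemma}\label{lem:point}
For $f\in L^2(\R^2)$, the function $\Theta f$ is $C^1$ on each open edge, and there
\[
|\Theta f|\le C\varrho^{\gamma-1}\|f\|,\qquad|(\Theta f)'|\le CK\varrho^{\gamma-2}\|f\| .
\]
\end{lemma}

\begin{proof}
We may take $f$ real with $\|f\|=1$. Put $w_j=K^{1-2j}L^j(L+K^2)^{-1}\mathsf Pf$ for $0\le j\le3$. These functions vanish on $\Gamma$, and $-\Delta w_j=K^2w_{j+1}$ off $\Gamma$. The Dirichlet heat kernel is dominated by the free one, so $e^{-L/K^2}:L^2\to L^\infty$ has norm $O(K)$. Hence
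\[
\|w_j\|_\infty\le CK\|e^{L/K^2}w_j\|\le C .
\]

Consider a sector of radius $r_0/K$ at a vertex, on either side of $\Gamma$, where $r_0$ is a small geometric constant. Let $\vartheta$ be the angle from its bisector. The function $\beta=(Kr)^\gamma\cos\gamma_1\vartheta$ is nonnegative, lies in $H^1$, and is bounded below on the arc by a positive constant. Moreover
\[
-\Delta\beta=(\gamma_1^2-\gamma^2)K^2(Kr)^{\gamma-2}\cos\gamma_1\vartheta\ge cK^2 .
\]
The weak maximum principle gives $|w_j|\le C\beta$ in the sector for $j\le2$. Thus $|w_j|\le C\varrho^\gamma$ everywhere for $j\le2$.

Let $x$ lie on an open edge. The disc of radius $c\varrho(x)/K$ about $x$ meets $\Gamma$ in a diameter. Reflect the $w_j$ oddly from either half of this disc. Interior estimates for $\Delta w_0=-K^2w_1$ and $\Delta w_1=-K^2w_2$, with the embedding $H^4\subset C^2$ and scaling, give
\[
|\nabla^iw_0(x)|\le CK^i\varrho(x)^{\gamma-i}\qquad(i=1,2).
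\]
By \eqref{eq:Ustar}, $\Theta f$ is the sum over both sides of $-K^{-1}\partial_nw_0$.
\end{proof}

\begin{lemma}\label{lem:most}
Let $K\ge2$, $0<H\le1/K$ and $b,t>0$. There is a measurable set $\X_K\subset[K/2,K]$, independent of the mesh and containing the resonant wave numbers in this interval, such that
\[
|\X_K|\le C_\Gamma\frac Kt\big((KH)^{2\gamma}+K^4H^3+b^2K\log K\big),
\]
and such that for $\kappa\in[K/2,K]\setminus\X_K$ and $h_1\le H$,
\[
\eta\le C\Big(Kh_1+t\,\frac{h_1}H\Big),\qquad\zeta\le C\Big(Kh_1^{1/2}+\frac tb\Big(\frac{h_1}H\Big)^{1/2}\Big).
\]
\end{lemma}

\begin{proof}
Define $W=(W_1,W_2):L^2(\R^2)\to L^2(\Gamma)\oplus H^{-1/2}(\Gamma)$ by
\[
W_1f=H^{1/2}\min\{r,H\}\,(\Theta f)',\qquad W_2f=b\,\Theta f,
\]
with the derivative taken edge by edge. A pointwise bound $|Af(x)|\le a(x)\|f\|$ implies $\|A\|_{\HS}\le\|a\|_0$. So Lemma~\ref{lem:point} gives
\[
K^2\|W_1\|_{\HS}^2\le CK^4H\int_\Gamma\min\{r,H\}^2\varrho^{2\gamma-4}\,ds\le C\big((KH)^{2\gamma}+K^4H^3\big).
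\]
Here the regions $r<H$ and $H<r<1/K$ each contribute $O(H^3(KH)^{2\gamma-4})$ to the integral, because $\frac12<\gamma<1$. The rest contributes $O(H^2)$.

As a map into $L^2(\Gamma)$, $\Theta$ has Hilbert--Schmidt norm $O(1)$ by Lemma~\ref{lem:point}, and operator norm $O(K^{-1/2})$ by Lemma~\ref{lem:U}. Let $(e_n)$ be the Fourier basis of $L^2(\Gamma)$. Splitting the sum at $|n|=K$, we find
\[
K^2\|W_2\|_{\HS}^2\le CK^2b^2\sum_n(1+|n|)^{-1}\|\Theta^*e_n\|^2\le Cb^2K\log K .
\]
Let $\X_K$ consist of those $\kappa\in[K/2,K]$ that are resonant or satisfy $K^4\Phi(\kappa^2)>t$. By Lemma~\ref{lem:weak}, $|\X_K|\le10K^3\|W\|_{\HS}^2/t$. This is the stated bound.

Next we factor $\Theta^*$ through $W^*$. Apply Hardy's inequality $\int_0^a|\varphi-\varphi(a)|^2dx\le4\int_0^ax^2|\varphi'|^2dx$ on the two halves of each coarse element. It gives
\[
\|(I-\Pi_1)\Theta v\|_0\le C\|\min\{r,H\}(\Theta v)'\|_0 .
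\]
By \eqref{eq:Y}, for $g\in Y$ and $v\in L^2(\R^2)$,
\[
|\ip{\Theta v,g}|=|\ip{(I-\Pi_1)\Theta v,g}|\le C(h_1/H)^{1/2}\|g\|_{1/2}\|Wv\| .
\]
By the Riesz theorem, $\Theta^*g=W^*\hat g$ for some $\hat g$ with $\|\hat g\|\le C(h_1/H)^{1/2}\|g\|_{1/2}$. For arbitrary $g\in H^{1/2}(\Gamma)$, the component $W_2$ gives such a representation with $\|\hat g\|\le Cb^{-1}\|g\|_{1/2}$.

For $z=\kappa^2+i/n$, the identities \eqref{eq:N} and Lemma~\ref{lem:U} show that
\[
N(z)-\Lambda^{-1}=-(z+K^2)^2\,\Theta(L-z)^{-1}\Theta^*+\mathcal R(z),
\]
where $\mathcal R(z)$ has norm $O(K)$ in $L^2(\Gamma)$. Here we used that $(I-\mathsf P)(L-z)^{-1}$ has norm at most $K^{-2}$. For $\kappa\notin\X_K$, letting $n\to\infty$ yields
\[
|\ip{Gg,f}|\le CK\|g\|_0\|f\|_0+4t\|\hat g\|\,\|\hat f\| .
\]
Now use \eqref{eq:eta} and \eqref{eq:Y}.
\end{proof}

\subsection{Convergence}

We can now prove the main result.

\begin{theorem}\label{thm:main}
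Let $\Gamma$ be a simple closed polygon of diameter less than one, meshed as in Section~\ref{sec:alg}. Let $\tilde\delta<\delta<1$ and $\varepsilon>0$. There are sets $\X,\X'\subset[1,\infty)$, depending only on $\Gamma$ and $\varepsilon$, with
\[
|\X\cap[1,R]|\le\varepsilon R^{1/2}\quad(R\ge1),\qquad|\X'\cap[1,R]|=o(R)\quad(R\to\infty),
\]
and a constant $c>0$, independent of $\kappa$, $h_1$ and $J$, such that the following hold for $\kappa\ge1$.
\begin{enumerate}
\item[(a)] If $\kappa\notin\X$ and $\kappa^{3/2}h_1\le c$, then $\|\E^m\|_\Lambda\le2\kappa\,\delta^m$ for all $m\ge1$.
\item[(b)] If $\Omega$ is convex and $\kappa^{3/2}h_1\le c\,d(\kappa)^{1/2}$, then $\|\E^m\|_\Lambda\le2\kappa\,d(\kappa)^{-1/2}\delta^m$ for all $m\ge1$.
\item[(c)] If $\kappa\notin\X'$ and $\kappa^2h_1\le c$, then $\|\E\|_\Lambda\le\delta$.
\end{enumerate}
In each case the Galerkin matrices on all levels are invertible, and
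\[
|\E^{m+1}\sigma|_J\le\delta\,|\E^m\sigma|_J\qquad(m\ge1,\ \sigma\in\M_J).
\]
\end{theorem}

\begin{proof}
In each case we show that $s$ and $\eta$ are small when $c$ is small, and we bound $\zeta$. The estimates then follow from Lemma~\ref{lem:pert}.

(a) Apply Lemma~\ref{lem:most} for $K=2,4,8,\dots$ with $H=K^{-3/2}$, $b=1/K$ and a fixed $t\ge1$. Since $\gamma>\frac12$, we get $|\X_K|\le C_\Gamma K^{1/2}/t$. For $t$ large in terms of $\Gamma$ and $\varepsilon$, the union $\X$ of these sets satisfies the stated bound. For $\kappa\in[K/2,K]\setminus\X$ and $c\le\frac13$ we have $h_1/H\le3s\le1$. Hence $\eta\le Cts$ and $\zeta\le Ct\kappa s^{1/2}$. For small $c$ this gives $\delta_*\le\delta$ and $1+2\zeta\le2\kappa$.

(b) By Lemma~\ref{lem:convex}, $\eta\le Cc$ and $\zeta\le Cc^{1/2}\kappa\,d(\kappa)^{-1/2}$ for $c\le1$.

(c) Apply Lemma~\ref{lem:most} with $H=K^{-2}$ and $t=b=K^{-\gamma-1/2}$. Then $|\X_K|\le C_\Gamma K^{3/2-\gamma}\log K$, so the dyadic union $\X'$ has density zero. For $\kappa\notin\X'$ and $c\le\frac14$ we obtain $s+\eta+\zeta\le Cc^{1/2}$. Hence $(1+2\zeta)\delta_*\le\delta$ for small $c$.

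Finally, if $e\in\M_J$ and $\Pi_JVe=0$, then $\E e=e$. Since $\E^m\to0$, we get $e=0$. As $J$ is arbitrary, all Galerkin matrices are invertible.
\end{proof}

In case (a), a coarse space of dimension $O(\kappa^{3/2})$ and $O(\log(2\kappa/\mathrm{tol}))$ cycles reduce the error by a factor $\mathrm{tol}<1$. In case (b), Weyl's law shows that $d(\kappa)<\varepsilon$ only on a set of upper density $O(\varepsilon)$.

The analysis also contains \cite[Theorem 3]{GGN} for each fixed non-resonant $\kappa\ge1$, exceptional or not. Indeed, Lemma~\ref{lem:U} and \eqref{eq:Y} give $\eta+\zeta\to0$ as $h_1\to0$, so Lemma~\ref{lem:pert} applies.

\section{Effect of frequency on coarser meshes}\label{sec:sharp}

Waves traveling along a straight edge make the $L^2$ norm of $V$ as large as $c\kappa^{-1/2}$ \cite{CGLL}, and the smoother multiplies them by about $h_k\kappa^2$. We show by local Fourier analysis that the resulting factors accumulate from level to level, and that the coarse grid correction cannot undo this growth.

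\begin{theorem}\label{thm:sharp}
Let $\Gamma$ and the meshes be as in Theorem~\ref{thm:main}. For $0<\varepsilon\le\frac12$ and $J\ge2$ there are $c>0$ and $\kappa_0$, which may depend on $\varepsilon$ and $J$, with the following property. If $\kappa\ge\kappa_0$, $\kappa^{-3/2+\varepsilon}\le h_1\le\kappa^{-1}$ and the coarse matrix is invertible, then
\[
\|\E\|_\Lambda\ge c\,\kappa^{\varepsilon(J-1)/2-5/4}.
\]
\end{theorem}

\begin{proof}
Constants may now depend on $\varepsilon$ and $J$, and $\kappa$ is large. Place an edge $\Gamma_0$ on the $x$-axis, with the origin at a coarse node nearest its midpoint. For a fixed $r_0>0$, the disc of radius $3r_0$ about the origin meets no other edge. Extend the meshes of $\Gamma_0$ uniformly to $\R$, and let $l$ be the coarse element length. Define $\Pi_k$ and $B_k$ on $\R$ by the same formulas, with the same numbers $\tilde\lambda_k$. Put $\tau=\kappa^\varepsilon$ and $a=s\tau^{-1/2}\ge\kappa^{\varepsilon/2}$.

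\emph{Single waves.} Let $\xi\in[\kappa+\tau,\kappa+2\tau]$ and $\theta=\xi l\le2$. Consider the functions with $\sigma(x+l)=e^{i\theta}\sigma(x)$, with the inner product $(\sigma,\mu)_l=l^{-1}\int_0^l\sigma\bar\mu$ and norm $|\cdot|_l$. An orthonormal basis is $e_n=e^{i\xi_nx}$, where $\xi_n=\xi+2\pi n/l$. Define
\[
V_\xi e_n=\frac{e_n}{2q_n},\qquad q_n=(\xi_n^2-\kappa^2)^{1/2}.
\]
Then $q_0\sim(\kappa\tau)^{1/2}$, and $q_n\sim|n|/l$ for $n\ne0$. Since $B_k$ has norm $O(1/l)$, the operator $B_kV_\xi$ is uniformly bounded on the orthogonal complement of $e_0$. On the other hand,
\[
B_kV_\xi e_0=a_k\Pi_ke_0,\qquad a_k=\frac{1+4^kl^{-2}\sin^2(2^{-k}\theta)}{2\tilde\lambda_kq_0}\sim a .
\]
We also have $|e_0-\Pi_ke_0|_l\le\theta$ and $|\Pi_ke_0|_l=\sin(2^{-k}\theta)/(2^{-k}\theta)\sim1$. Hence
\[
|(\Pi_2-\Pi_1)e_0|_l=|\Pi_2e_0|_l\sin(\theta/4)\sim\theta .
\]

Set $\sigma_J^\xi=\Pi_Je_0$ and $\sigma_{k-1}^\xi=(I-B_kV_\xi)\sigma_k^\xi$ for $k=J,\dots,2$. Write $\sigma_k^\xi=\alpha_ke_0+\rho_k$ with $\rho_k\perp e_0$. We claim that $|\alpha_k|\sim a^{J-k}$ and $|\rho_k|_l\le C\theta|\alpha_k|$. This holds for $k=J$. If it holds for $k$, then
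\begin{equation}\label{eq:step}
\sigma_{k-1}^\xi=(1-a_k)\alpha_k\Pi_ke_0+O(\theta|\alpha_k|),
\end{equation}
which gives the claim for $k-1$ because $a$ is large. Applying $I-\Pi_1$ to \eqref{eq:step} with $k=2$, we obtain
\begin{equation}\label{eq:growth}
|(I-\Pi_1)\sigma_1^\xi|_l\ge(ca-C)\,\theta|\alpha_2|\ge c\,\theta a^{J-1}.
\end{equation}

\emph{Wave packets.} Fix $0\ne\chi\in C_c^\infty(1,2)$, put $\chi_\tau(\xi)=\tau^{-1}\chi((\xi-\kappa)/\tau)$, and let
\[
u_k=\int\chi_\tau(\xi)\,\sigma_k^\xi\,d\xi .
\]
These functions are piecewise constant on the finest mesh. Since $\tau<2\pi/l$, Parseval's identity gives $\|u_k\|_{L^2(\R)}^2=2\pi\int|\chi_\tau|^2|\sigma_k^\xi|_l^2\,d\xi$, and likewise for $(I-\Pi_1)u_k$. By \eqref{eq:growth},
\begin{equation}\label{eq:packet}
\|u_J\|_{L^2(\R)}\le C\tau^{-1/2},\qquad\|(I-\Pi_1)u_1\|_{L^2(\R)}\ge c\,\theta a^{J-1}\tau^{-1/2}.
\end{equation}

We next show that the packets are localized. Since $|\xi_n\pm\kappa|\ge\tau$,
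\begin{equation}\label{eq:symbol}
\big|\partial_\xi^j\big(e^{-q_n|y|}/q_n\big)\big|\le C_j\tau^{-j}/q_n\qquad(y\in\R,\ j\ge0).
\end{equation}
The operator $B_k$ couples only points at distance $O(l)$. So the $j$th $\xi$-derivative of $e^{-i\xi x}B_ke^{i\xi x}$ has norm $O(l^{j-1})$, and that of $e^{-i\xi x}\Pi_Je_0$ has norm $O(l^j)$. Using $l\le1/\tau$ and \eqref{eq:symbol} with $y=0$, we get
\[
|\partial_\xi^j(e^{-i\xi x}\sigma_k^\xi)|_l\le C_j\kappa^{M}\tau^{-j},
\]
where $M$ denotes an exponent independent of $j$. Integration by parts in $\xi$ now bounds the $L^2$ norm of $u_k$ on each element. Since $u_k$ is constant there, $|u_k(x)|\le C_j\kappa^M(\tau|x|)^{-j}$ for $|x|\ge r_0$.

For $|\xi|>\kappa$, the Fourier transform in $x$ of $\frac i4H_0^{(1)}(\kappa\sqrt{x^2+y^2})$ is $e^{-q|y|}/(2q)$, where $q=(\xi^2-\kappa^2)^{1/2}$. So the single layer potential of $u_k$ is
\[
p_k(x,y)=\int\chi_\tau(\xi)\sum_n(\sigma_k^\xi,e_n)_l\,\frac{e^{i\xi_nx-q_n|y|}}{2q_n}\,d\xi,
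\]
and $u_{k-1}=u_k-B_k\,p_k(\cdot,0)$. The series converges absolutely by the Cauchy--Schwarz inequality. By \eqref{eq:symbol}, so do its $\xi$-derivatives once the factor $e^{i\xi x}$ is removed.

Call a term negligible if it is uniformly $O(\kappa^{-N})$ for every $N$. For $|x|\ge r_0/2$, integration by parts in $\xi$ shows that $p_k$ is negligible. For $|y|\ge r_0/2$ it is negligible because $q_n\ge c\kappa^{1/2}$. Thus $p_k$ is negligible outside the disc of radius $r_0$.

\emph{Return to the polygon.} Let $v_k\in\M_J$ equal $u_k$ on $\Gamma_0$ and zero elsewhere. By the decay of $u_k$, the difference $Vv_k-p_k|_\Gamma$ is negligible. Within distance $2r_0$ of the origin, the smoothers on $\Gamma$ and on $\R$ coincide. On the rest of $\Gamma$, the functions $v_k$, $v_{k-1}$ and $T_kv_k$ are negligible, because $B_k$ is local and has norm $O(\kappa^{3/2})$ in $L^\infty$. So $(I-T_k)v_k-v_{k-1}$ is negligible.

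Each $T_k$ has norm $O(\kappa^{3/2})$ in $L^\infty(\Gamma)$, and $J$ is fixed. Therefore $Sv_J-v_1$ is negligible. Since $\E v_J-Sv_J\in\M_1$, the bounds \eqref{eq:packet} give
\[
\|\E v_J\|_0\ge\|(I-\Pi_1)Sv_J\|_0\ge c\,\theta a^{J-1}\|v_J\|_0>0 .
\]
By \eqref{eq:std}, $\|\E\|_\Lambda\ge c\,h_1^{1/2}\theta a^{J-1}$. Finally, $h_1^{1/2}\theta\ge c\kappa^{-5/4}$ and $a\ge\kappa^{\varepsilon/2}$.
\end{proof}

Given $p<3/2$ and $N$, choose $\varepsilon>0$ with $\frac32-\varepsilon>\max\{1,p\}$, and then $J$ with $\varepsilon(J-1)/2-\frac54>N$. Take meshes with $\kappa^{-3/2+\varepsilon}\le h_1\le2\kappa^{-3/2+\varepsilon}$, so that $\kappa^ph_1\to0$. Whatever the constant $C$, for every large $\kappa$ either Algorithm~\ref{alg} is undefined or $\|\E\|_\Lambda>C\kappa^N$. Hence the exponent $3/2$ in Theorem~\ref{thm:main}(a) cannot be lowered. This remains true if $2\kappa$ is replaced by any power of $\kappa$ and the wave numbers are restricted to any unbounded set.

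\end{document}
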